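\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rec}{\mathsf{R}}
\newcommand{\Pau}{\mathsf{P}}

\begin{document}
\title{On the Limits of Recommending Blindly under Decaying Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You are paid whenever a friend follows your advice, and her trust falls whenever she does not. If nobody tells you what she bought, can you do better than to space your recommendations evenly? We study this question in the model of D\"utting, Henzinger, and Weber, where a failure multiplies trust by $l<1$, a pause multiplies it by $g>1$ up to its initial level $p_0$, and a sale restores it fully.

For all parameters, we show that no blind schedule for $n$ rounds beats the best long-run rate by more than $O(n/\ln n)$ expected sales. When one failure is undone by a whole number of pauses, i.e.\ $lg^\kappa=1$ for an integer $\kappa$, even spacing attains that rate, and we determine how much can be added to it. If $\gamma=p_0/(\kappa+1)-(1-p_0)(g-1)$ is at most zero, the answer is $O(1)$. If $\gamma>0$, it is $Cn/(\ln n+\ln\ln n)+O(n/\ln^2 n)$ for an explicit $C>0$.

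In this last case we also settle what happens when $n$ is unknown. The best gain that a deterministic schedule can secure for all $n$ is $\gamma\log_g n+O(1)$. With $b\ge1$ random bits in total it is $(1-2^{-b}+o(1))Cn/\ln n$. In the same case, learning of sales with a delay of $D$ rounds is worth $(C+o(1))/\ln D$ sales per round.

\vspace{6pt}\noindent{\bf Keywords:} recommendations, decaying trust, non-adaptive schedules, lower bounds
\end{abstract}

\section{Introduction}
Imagine that you put paid product tips into a newsletter. A reader who finds a tip useless pays less attention to the next one. Issues without tips slowly win her back, and a tip that leads to a purchase wins her back at once. If you could watch her, you would pause only after a miss. But the seller reports commissions months later, or never breaks them down by reader. How often should you include a tip?

The cautious answer is to assume that every tip has failed and to pause until the damage is repaired. Many of these pauses are wasted, since the tip may have succeeded. You could therefore skip a pause now and then, and count on a later sale to repair the damage for you. The risk is that a run of failures lasts long enough for the skipped pauses to pile up. You then lose the reader without noticing it. This paper asks how far such borrowing can be pushed, and what you need to know in order to profit from it.

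\subsection{Related Work}
The model is due to D\"utting, Henzinger, and Weber~\cite{DHW09}; see also the conference paper~\cite{DHW12}. They show that the total expected reward is bounded unless trust recovers during pauses. With recovery, they analyze evenly spaced schedules \cite[Section~3.4]{DHW09}. Let $\kappa=\ln(1/l)/\ln g$. Leaving $\lceil\kappa\rceil$ pauses between recommendations earns $p_0/(\lceil\kappa\rceil+1)$ per round, longer gaps earn less, and shorter gaps earn only a bounded total. These schedules never look at the outcomes. We bound \emph{all} schedules with that property, which to our knowledge has not been done before.

Rewards that recover during rest also appear in recharging and recovering bandits~\cite{KI18,PG19} and in ad scheduling with satiation~\cite{DPKA25}. In those bandit models the state of an arm is the time since it was last played, so the scheduler knows it. Here the state depends on random outcomes that she does not see.

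Our problem is thus a blind Markov decision process with infinitely many states. For finitely many states, the long-run value of such processes and the strategies that approximate it are studied in~\cite{RSV02,CSZ19}. Our main concern is the next term, the amount by which the $n$-round value exceeds $n$ times the long-run value.

Several of our tools are standard: monotone coupling, potential functions, Lindley's formula for a reflected walk~\cite{L52}, and decomposition at the last renewal. Randomly offsetting a sequence of growing guesses is familiar from search problems~\cite{KRT96}. Algorithms with a bounded number of random bits, and lower bounds for them obtained from a single likely outcome of the bits, are familiar from online computation~\cite{RWS94,CM24}.

\subsection{Classification of Blind Recommenders}
We distinguish recommenders by three resources.
\begin{itemize}
\setlength{\itemsep}{0pt}
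\item Horizon: Known vs.\ unknown. The schedule may be tailored to the number $n$ of rounds, or one infinite schedule may have to do well for every $n$.
\item Randomness: None vs.\ some. The schedule may be fixed, or it may be drawn at the start from a finite or infinite collection.
\item Reports: Never vs.\ late. Outcomes may stay hidden, or they may be revealed after $D$ rounds.
\end{itemize}
We call the expected reward in excess of the best blind long-run rate the recommender's \emph{bonus}.

\subsection{Our Contributions and Outline}
Three impossibility results hold for all $p_0$, $l$, and $g$. The bonus with a known horizon is $O(n/\ln n)$ (Theorem~\ref{the:general}). Every deterministic infinite schedule has a bonus of at most $O(\ln n)$ for infinitely many $n$ (Theorem~\ref{the:det}). Reports that are $D$ rounds late are worth $O(1/\ln D)$ per round (Theorem~\ref{the:delay}).

For integral $\kappa$ we find matching bounds, including the constants. They depend on
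\begin{equation}\label{eq:constants}
\gamma=\frac{p_0}{\kappa+1}-(1-p_0)(g-1),\qquad
\Lambda=-\sum_{x=1}^{\infty}\ln(1-p_0g^{-x}),\qquad
C=\frac{\gamma\Lambda}{\kappa+1}.
\end{equation}
If $\gamma\le0$, the heuristic of~\cite{DHW09} is optimal among blind schedules up to an additive constant. If $\gamma>0$, it can be improved by the amounts in Table~\ref{tab:results} and by no more. In particular, none of the three general bounds can be improved in order.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Recommender & Optimal bonus & Section\\
\hline
Known horizon & $Cn/(\ln n+\ln\ln n)+O(n/\ln^2n)$ & \ref{sec:known}\\
Unknown horizon, deterministic & $\gamma\log_g n+O(1)$ & \ref{sec:det}\\
Unknown horizon, one of $m\ge2$ schedules & $(1-1/m+o(1))\,Cn/\ln n$ & \ref{sec:rand}\\
Unknown horizon, unlimited randomness & $(1+o(1))\,Cn/\ln n$ & \ref{sec:rand}\\
Reports after $D$ rounds, $D\to\infty$ & $(C+o(1))/\ln D$ per round & \ref{sec:delay}\\
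\hline
\end{tabular}
\caption{Results for integral $\kappa$ and $\gamma>0$. With an unknown horizon, the bonus must be achieved for all large $n$.}\label{tab:results}
\end{table}

\section{Recommending Blindly}
Fix $p_0,l\in(0,1)$ and $g>1$. Constants hidden in asymptotic notation may depend on these parameters. In each round the recommender either recommends ($\Rec$) or pauses ($\Pau$). A recommendation succeeds with probability equal to the current trust, which is initially $p_0$. A success pays one unit and resets trust to $p_0$. A failure multiplies trust by $l$. A pause multiplies it by $g$, up to a maximum of $p_0$.

We write trust as $p(x)=p_0g^{-x}$ and call $x\ge0$ the \emph{deficit}. With $\kappa=\ln(1/l)/\ln g$, a success sets the deficit to $0$, a failure to $x+\kappa$, and a pause to $(x-1)^+$. We also write $a(x)=-\ln(1-p(x))$. This function is decreasing, and $\Lambda=\sum_{x\ge1}a(x)$ is finite.

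A \emph{schedule} is a finite or infinite word $w$ over $\{\Rec,\Pau\}$. Let $A_n(w)$ be the expected reward in its first $n$ rounds. For finite $w$ let $A(w)=A_{|w|}(w)$, and let
\[
B_n=\max_{|w|=n}A(w).
\]
The \emph{walk} of $w$ starts at $S_0=0$, rises by $\kappa$ on each $\Rec$, and falls by $1$ on each $\Pau$. If there is no success in rounds $s+1,\dots,t$, then the deficit after round $t$ is at least $S_t-S_s$. The \emph{debt} of a schedule of length $n$ is
\[
X(w)=S_n-\min_{0\le t\le n}S_t .
\]
It is the final deficit when all recommendations fail, and it bounds the final deficit in every other case. The debt of a suffix of $w$ is at most $X(w)$. We call $w$ \emph{safe} if $X(w)=0$.

We generate the outcomes from independent variables $U_1,U_2,\dots$ that are uniform on $[0,1]$. The $i$-th recommendation succeeds if $U_i$ is at most the current trust. By induction, a run that starts with a larger deficit never has a smaller deficit, and it has a subset of the successes. Hence
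\begin{equation}\label{eq:subadd}
A(vw)\le A(v)+A(w),\quad\text{with equality if $v$ is safe.}
\end{equation}

\begin{definition}
Let $\rho$ be the supremum of $A(v)/|v|$ over all non-empty safe schedules $v$. The \emph{bonus} of a schedule $w$ after $n$ rounds is $b_n(w)=A_n(w)-\rho n$.
\end{definition}

The schedule $\Rec\Pau^{\lceil\kappa\rceil}$ is safe, and a safe schedule $v$ has at most $|v|/(\kappa+1)$ recommendations. Also, appending $\lceil X(w)\rceil$ pauses makes any finite schedule $w$ safe. Therefore
\begin{equation}\label{eq:pad}
\frac{p_0}{\lceil\kappa\rceil+1}\le\rho\le\frac{p_0}{\kappa+1}
\qquad\text{and}\qquad
A(w)\le\rho\,\big(|w|+X(w)+1\big).
\end{equation}

\subsection{Impossibility Result}
By~\eqref{eq:pad}, a large bonus requires a large debt. We first show that debt beyond order $n/\ln n$ is useless, because by then the buyer has been lost with high probability.

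\begin{theorem}\label{the:general}
For all $p_0,l\in(0,1)$ and $g>1$,
\[
\rho n\le B_n\le\rho n+O(n/\ln n).
\]
\end{theorem}
\begin{proof}
Let $v$ be safe and non-empty. Cutting $v^n$ into $|v|$ pieces of length $n$ and using~\eqref{eq:subadd} gives $nA(v)\le|v|B_n$. This proves the first inequality.

For the second, let $|w|=n$ and $Y_t=S_t-\min_{0\le s\le n}S_s$, so that $Y_n=X(w)$. Put
\[
\bar\Lambda=a(0)+\Lambda,\qquad J=\lceil3\bar\Lambda n/\ln n\rceil,\qquad d=\lceil\kappa+2\log_gn\rceil .
\]
If $X(w)\le J+d$, we are done by~\eqref{eq:pad}. Otherwise, for each integer $0\le z\le J+d$, let $t_z<n$ be the last time with $Y_{t_z}\le z$. Then $Y_{t_z}>z-\kappa$, and $Y_t>z$ for $t>t_z$. Define
\[
H_z=\sum_{t_z<t<n}a(Y_t-z).
\]
Each $t$ contributes at most $\bar\Lambda$ to $\sum_zH_z$. So at most $2\bar\Lambda n/\ln n$ levels have $H_z>\frac12\ln n$, and at least $\bar\Lambda n/\ln n$ levels $z<J$ have $H_z\le\frac12\ln n$. Among the latter choose a set $\mathcal Z$ of $\Omega(n/\ln^2n)$ levels that are congruent modulo $d$.

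For $z\in\mathcal Z$ let $\mathcal F_z$ be the event that each recommendation in a round $t+1$ with $t_z\le t<t_{z+d}$ has its uniform variable above $p((Y_t-z)^+)$. These events concern disjoint sets of rounds, so they are independent. Moreover,
\[
\Pr[\mathcal F_z]\ge(1-p_0)e^{-H_z}\ge(1-p_0)/\sqrt n .
\]
Let $\mathcal G$ be the event that $U_1,\dots,U_n$ all exceed $n^{-2}$.

On $\mathcal F_z\cap\mathcal G$ there is no success after round $t_z$. Indeed, suppose the first one occurs in round $t+1$. The deficit before that round is at least $(Y_t-z)^+$. If $t<t_{z+d}$, this contradicts $\mathcal F_z$. If $t\ge t_{z+d}$, the deficit is at least $d-\kappa\ge2\log_gn$, which contradicts $\mathcal G$.

A success after round $t_J$ thus has probability at most $1/n+\exp(-\Omega(\sqrt n/\ln^2n))$. These rounds therefore contribute $O(1)$ to $A(w)$. The prefix of length $t_J$ has debt at most $J$, so by~\eqref{eq:pad} it earns at most $\rho(n+J+1)$.
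\end{proof}

This shows that $\rho$ is the best long-run rate of any blind recommender. By~\eqref{eq:pad}, it exceeds the rate of even spacing by a factor of at most $(\lceil\kappa\rceil+1)/(\kappa+1)<2$.

\subsection{Staircases}\label{sec:stairs}
\emph{In Sections~\ref{sec:stairs} and~\ref{sec:known} we assume that $\kappa$ is an integer.} Then $\rho=p_0/(\kappa+1)$ and $\gamma=\rho-(1-p_0)(g-1)$. We write $\Delta(x)=p_0-p(x)=p(x)(g^x-1)$ for the reward lost by recommending at deficit $x$.

\begin{definition}
A \emph{staircase} is a finite or infinite schedule of the form
$\Rec\Pau^{\kappa-e_1}\Rec\Pau^{\kappa-e_2}\cdots$
with \emph{steps} $e_i\in\{0,\dots,\kappa\}$. The \emph{height} of its $i$-th recommendation is $s_i=e_1+\dots+e_{i-1}$.
\end{definition}

Let $x_i$ be the deficit just before the $i$-th recommendation. In a staircase, $x_{i+1}=0$ after a success and $x_{i+1}=x_i+e_i$ after a failure. A staircase with $N$ recommendations has debt $X=\sum_ie_i$ and length $(\kappa+1)N-X$. Our first lemma says that, for a fixed horizon, there is no point in repaying debt.

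\begin{lemma}\label{lem:normal}
For every finite schedule $w$ there is a staircase $w'$ with $|w'|\le|w|$, $X(w')=X(w)$, and $A(w')\ge A(w)$.
\end{lemma}
\begin{proof}
Let $w$ have length $n$ and $N$ recommendations. Let $y_i$ be the value of its walk just before the $i$-th recommendation, and let $y_{N+1}=S_n$. Put $\mu_i=\min_{j\ge i}y_j$ and $e_i=\mu_{i+1}-\mu_i\ge0$. If $e_i>0$, then $\mu_i=y_i$ and $e_i\le y_{i+1}-y_i\le\kappa$. So the $e_i$ define a staircase $w'$. As $\mu_1=\min_tS_t\le0$, its debt is $S_n-\mu_1=X(w)$ and its length is $(\kappa+1)N-X(w)=n+\mu_1\le n$.

Run both schedules with the same $U_i$. We show by induction on $i$ that each success of $w$ is a success of $w'$. Let $\sigma-1$ and $\sigma'-1$ be the indices of the last successes before $i$ in $w$ and $w'$, or $0$ if there is none. By induction $\sigma'\ge\sigma$, so $x_i'=\mu_i-\mu_{\sigma'}\le\mu_i-\mu_\sigma$. If $\mu_i=\mu_\sigma$, then $x'_i=0$. Otherwise $\mu_\sigma=y_j$ for some $\sigma\le j<i$, and $x_i\ge y_i-y_j\ge\mu_i-\mu_\sigma$. In both cases $x_i'\le x_i$, which completes the induction.
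\end{proof}

Next we show that, up to an additive constant, a skipped pause is worth at most $\gamma$ and a recommendation at a high deficit has a fixed cost. Since $\Delta(x)-(g-1)xp(x)$ tends to $p_0=\rho(\kappa+1)$, we can fix an integer $K\ge1$ such that
\begin{equation}\label{eq:K}
\Delta(x)-(g-1)xp(x)\ge\rho\,(\kappa+\tfrac12)\qquad\text{for all }x\ge K.
\end{equation}
For a staircase with $N$ recommendations define
\[
W=\sum_{i=1}^Ne_i\Pr[x_i<K]\qquad\text{and}\qquad Z=\sum_{i=1}^N\Pr[x_i\ge K].
\]
Note that $W\le X\le W+\kappa Z$.

\begin{lemma}\label{lem:potential}
Let $c_0=(g-1)(K+\kappa)$. Every finite staircase $w$ satisfies
\[
A(w)\le\rho|w|+\gamma W-\rho Z/2+c_0 .
\]
\end{lemma}
\begin{proof}
Let $\Phi(x)=(g-1)\min(x,K+\kappa)$. Given $x_i=x$, the expectation of $\Delta(x_i)+\Phi(x_{i+1})-\Phi(x_i)$ is
\[
\big[\Delta(x)-p(x)\Phi(x)\big]+(1-p(x))\big[\Phi(x+e_i)-\Phi(x)\big].
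\]
Both terms are non-negative, the first because $g^x-1\ge(g-1)x$ for integers $x\ge0$. If $x<K$, the second term is at least $(1-p_0)(g-1)e_i=(\rho-\gamma)e_i$. If $x\ge K$, the first is at least $\rho e_i+\rho/2$ by~\eqref{eq:K}. Summing over $i$ and using $0\le\Phi\le c_0$ gives
\[
\sum_i\E\,\Delta(x_i)+c_0\ge\rho X-\gamma W+\rho Z/2 .
\]
The claim follows from $A(w)=p_0N-\sum_i\E\,\Delta(x_i)$ and $p_0N=\rho(|w|+X)$.
\end{proof}

Conversely, unit steps that are far apart are worth almost $\gamma$ each.

\begin{lemma}\label{lem:gain}
Let $w$ be an infinite staircase with all $e_i\le1$. Suppose that in the first $n$ rounds it makes $T_y$ recommendations at height $y$, and that the last recommendation in these rounds has height $E$. Then
\[
b_n(w)\ge\gamma E-\sum_{\substack{z\ge0,\ j\ge2\\ z+j\le E}}T_{z+j}\exp\Big(-\sum_{x=1}^{j-1}a(x)T_{z+x}\Big).
\]
\end{lemma}
\begin{proof}
Let $N=\sum_yT_y$. Then $n\le(\kappa+1)N-E$, and so $b_n(w)\ge\rho E-\sum_{i\le N}\E\,\Delta(x_i)$.

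Suppose that the $(r+1)$-th recommendation at height $z+j$ is made at deficit $j\ge1$. Then the last recommendation at height $z$ was made at deficit $0$ and failed, and all recommendations in between failed as well. This has probability at most
\begin{equation}\label{eq:run}
(1-p_0)\exp\Big(-\sum_{x=1}^{j-1}a(x)T_{z+x}\Big)(1-p(j))^r .
\end{equation}
Multiply by $\Delta(j)$ and sum over $0\le r<T_{z+j}$. For $j=1$ the result is at most $(1-p_0)\Delta(1)/p(1)=\rho-\gamma$, and there are $E$ choices of $z$. For $j\ge2$ it is at most the corresponding term in the statement.
\end{proof}

For $h\ge3$ let $L(h)=\lceil(\ln h+\ln\ln h)/\Lambda\rceil$. The \emph{regular staircase with target $h$} has $e_i=1$ if $L(h)$ divides $i$ and $e_i=0$ otherwise. To \emph{truncate} it is to set all steps to zero from some index on.

\begin{lemma}\label{lem:regular}
Let $w$ be the regular staircase with target $h$, possibly truncated. Let $n\le h$, and let $E$ be as in Lemma~\ref{lem:gain}. Then
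\[
b_n(w)\ge\gamma E-O(n/\ln^2h).
\]
If the first $n$ rounds are not affected by truncation, then $E\ge n/((\kappa+1)L(h))-1$.
\end{lemma}
\begin{proof}
Write $L=L(h)$ and $\Lambda_j=\sum_{x=1}^ja(x)$. We have $T_y=L$ for $y<E$, so $E\le h/L$. Since $L(\Lambda-\Lambda_L)=O(Lg^{-L})=O(1)$,
\begin{equation}\label{eq:tail}
Ee^{-L\Lambda_L}=O\Big(\frac hL\cdot\frac1{h\ln h}\Big)=O(1/\ln^2h).
\end{equation}
The sum in Lemma~\ref{lem:gain} is at most
\[
n\sum_{j=1}^{E}e^{-L\Lambda_j}\le n\big(Le^{-La(1)}+Ee^{-L\Lambda_L}\big)=O(n/\ln^2h).
\]
The last claim follows from $n/(\kappa+1)\le N\le(E+1)L$.
\end{proof}

\subsection{The Optimal Bonus}\label{sec:known}
The regular staircase with target $n$ skips one pause per $L(n)$ recommendations. The next lemma shows that irregular spacing and larger steps do essentially no better.

\begin{lemma}\label{lem:budget}
Fix $\varepsilon>0$. For $M\ge3$, every staircase with $N\le M$ recommendations satisfies
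\[
W-\varepsilon Z\le\frac{\Lambda M}{\ln M+\ln\ln M}+O\Big(\frac M{\ln^2M}\Big),
\]
where the hidden constant may depend on $\varepsilon$.
\end{lemma}
\begin{proof}
Let $F$ be the number of recommendations after the last success, with $F=N$ if there is no success. We bound $\E F$ from both sides.

\vspace{4pt}\noindent\emph{1. Upper bound on $\E F$.}
During a run of failures the deficit does not decrease. So the recommendations of the final run that have deficit below $K$ are consecutive. Let $k=\lceil2\ln M/p(K)\rceil$. The probability that some $k$ consecutive recommendations all have deficit below $K$ and all fail is at most $M(1-p(K))^k\le1/M$. Hence
\begin{equation}\label{eq:Fupper}
\E F\le Z+k+1 .
\end{equation}

\vspace{4pt}\noindent\emph{2. Lower bound on $\E F$.}
Let $u_i=\E\,p(x_i)$ be the probability that recommendation $i$ succeeds, and let $u_0=1$. Decomposing at the last success gives
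\[
\E F=\sum_{i=1}^N(N-i+1)\,u_{i-1}\prod_{j=i}^N\big(1-p(s_j-s_i)\big).
\]
If recommendation $i-1$ fails, then $p(x_i)\le p(x_{i-1})$. It succeeds with probability $u_{i-1}$. Thus $u_i\le2u_{i-1}$, which also holds for $i=1$. It follows that $u_{i-1}\ge\frac12p(K)\Pr[x_i<K]$.

For each level $z\in\{0,\dots,X-1\}$ let $i(z)$ be the index $i$ with $s_i\le z<s_{i+1}$. Each index $i$ arises from exactly $e_i\le\kappa$ levels. Define
\[
\pi_z=\Pr[x_{i(z)}<K],\qquad r_z=N-i(z)+1,\qquad H_z=\sum_{j=i(z)+1}^Na(s_j-z).
\]
Then $W=\sum_z\pi_z$. As $s_{i(z)}\le z$, the product above for $i=i(z)$ is at least $(1-p_0)e^{-H_z}$. So with $c=\varepsilon(1-p_0)p(K)/(2\kappa)$ we get $\varepsilon\,\E F\ge c\sum_z\pi_zr_ze^{-H_z}$. Together with~\eqref{eq:Fupper},
\begin{equation}\label{eq:levels}
W-\varepsilon Z\le\sum_z\pi_z\big(1-cr_ze^{-H_z}\big)+O(\ln M).
\end{equation}

\vspace{4pt}\noindent\emph{3. Summing over the levels.}
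Let $f(r)=\ln(\frac c2\,r\ln r)$. Fix an integer $r_*\ge3$ such that $f(r)\ge\frac12\ln r$ for all $r\ge r_*$. For such $r$ and all $H\ge0$,
\[
cre^{-H}=\frac2{\ln r}\,e^{f(r)-H}\ge\frac{e^{f(r)-H}}{f(r)}\ge1-\frac H{f(r)} .
\]
So a level with $r_z\ge r_*$ contributes at most $H_z/f(r_z)$ to~\eqref{eq:levels}. There are at most $\kappa r_*$ other levels, and each contributes at most $1$.

Now expand $H_z$ and exchange the sums. If $j>i(z)$, then $r_z\ge N-j+1$ and $s_j-z$ is a positive integer. For fixed $j$, the values $a(s_j-z)$ therefore sum to at most $\Lambda$. As $f$ is increasing,
\[
W-\varepsilon Z\le\Lambda\sum_{r=1}^M\frac1{f(\max(r,r_*))}+O(\ln M).
\]
We may assume that $M$ is large. The terms with $r\le\sqrt M$ sum to $O(\sqrt M)$. For $r>\sqrt M$ we have $f(M)-f(r)\le2\ln(M/r)$, and so $1/f(r)\le1/f(M)+O(\ln(M/r)/\ln^2M)$. The claim follows from $\sum_{r\le M}\ln(M/r)\le M$ and $f(M)=\ln M+\ln\ln M+O(1)$.
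\end{proof}

\begin{theorem}\label{the:known}
Let $\kappa$ be an integer, and let $\gamma$ and $C$ be as in~\eqref{eq:constants}. If $\gamma\le0$, then $B_n=p_0n/(\kappa+1)+O(1)$. If $\gamma>0$, then
\[
B_n=\frac{p_0\,n}{\kappa+1}+\frac{C\,n}{\ln n+\ln\ln n}+O\Big(\frac n{\ln^2n}\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:normal}, some staircase of length at most $n$ earns at least $B_n$, and $B_n\ge\rho n$ by Theorem~\ref{the:general}. For $\gamma\le0$ the claim now follows from Lemma~\ref{lem:potential}.

Let $\gamma>0$. The lower bound is Lemma~\ref{lem:regular} with $h=n$. For the upper bound put $\varepsilon=\rho/(4\gamma)$. For the staircase above, Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:final}
0\le B_n-\rho n\le\gamma(W-\varepsilon Z)-\rho Z/4+c_0 .
\end{equation}
Lemma~\ref{lem:budget} with $M=n$ shows that $W-\varepsilon Z\le O(n/\ln n)$. By~\eqref{eq:final}, $Z=O(n/\ln n)$. Hence $W=O(n/\ln n)$ and $X\le W+\kappa Z=O(n/\ln n)$. The number of recommendations is therefore at most
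\[
M=\Big\lceil\frac{n+X}{\kappa+1}\Big\rceil=\frac n{\kappa+1}+O\Big(\frac n{\ln n}\Big).
\]
Apply Lemma~\ref{lem:budget} again with this $M$ and substitute the result into~\eqref{eq:final}.
\end{proof}

Both cases occur for the values $p_0=0.5$ and $l=0.66$ used in the experiments of~\cite{DHW09}. If one pause repairs a failure ($g\approx1.515$), then $\gamma\approx-0.008$, and even spacing is optimal up to a constant. If two pauses are needed ($g\approx1.231$), then $\gamma\approx0.051$, and even spacing forgoes $\Theta(n/\ln n)$ sales.

\section{Recommending without a Horizon}
The schedule behind Theorem~\ref{the:known} accepts a small risk of losing the buyer, and it is tuned to $n$. We now consider a recommender who does not know when she will be evaluated.

\subsection{Without Randomness, without Reports}\label{sec:det}
It is tempting to use a staircase whose steps are about $\ln t$ apart around round $t$. However, such a schedule loses the buyer forever with some fixed positive probability, and this eventually costs a linear amount. The same obstacle limits every deterministic schedule.

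\begin{lemma}\label{lem:anytime}
Let $\kappa>0$ be arbitrary. Suppose that $\beta,c>0$ are such that $A(v)\le\rho|v|+\beta X(v)+c$ for all finite schedules $v$. Then every infinite schedule $w$ has $b_n(w)\le\beta\log_g(4n)+c$ for infinitely many $n$.
\end{lemma}
\begin{proof}
Assume by contradiction that $b_n(w)>\beta\log_g(4n)+c$ for all large $n$. Let $X_n$ be the debt of the first $n$ rounds, and let $\delta_n$ be the probability that they contain no success. For large $n$ we have $X_n>\log_g(4n)$, i.e.\ $p(X_n)<1/(4n)$. Using $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, we get
\[
\delta_n\ge\prod_{t<n}(1-p(X_t))=\Omega(n^{-1/2}).
\]
After the first success, the rest of the first $n$ rounds is a schedule of debt at most $X_n$ that starts at full trust. So for large $n$,
\[
\rho n\le A_n(w)\le(1-\delta_n)(1+\rho n+\beta X_n+c).
\]
This gives $\beta X_n\ge\delta_n\rho n-1-c$, and hence $X_n=\Omega(\sqrt n)$. But then $\sum_tp(X_t)$ converges, and there is a $\delta>0$ with $\delta_n\ge\delta$ for all $n$. Conditioning on the first success once more and using Theorem~\ref{the:general}, we obtain $A_n(w)\le(1-\delta)(1+B_n)=(1-\delta)\rho n+o(n)$. This contradicts $A_n(w)\ge\rho n$.
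\end{proof}

\begin{theorem}\label{the:det}
For all parameters, every infinite schedule $w$ has $b_n(w)\le\rho\log_g(4n)+\rho$ for infinitely many $n$. If $\kappa$ is an integer and $\gamma>0$, then there is a constant $c_1$ such that:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Every infinite schedule $w$ has $b_n(w)\le\gamma\log_gn+c_1$ for infinitely many $n$.
\item Some infinite schedule $w$ has $b_n(w)\ge\gamma\log_gn-c_1$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:pad}, Lemma~\ref{lem:anytime} always applies with $\beta=c=\rho$. For integral $\kappa$ and $\gamma>0$ it applies with $\beta=\gamma$ and $c=c_0$, by Lemmas~\ref{lem:normal} and~\ref{lem:potential} and $W\le X$. This proves the two upper bounds.

For the last claim fix $L\ge1$ with $p_0L\ge2\ln g$. Take the staircase with unit steps that makes $\lceil Lg^y\rceil$ recommendations at height $y$. Whenever $z+x<E$ we have $a(x)T_{z+x}\ge p(x)Lg^{z+x}=p_0Lg^z$. So for every $n$ the sum in Lemma~\ref{lem:gain} is at most
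\[
\sum_{z\ge0}\sum_{j\ge2}2Lg^{z+j}e^{-(j-1)p_0Lg^z}
\le2L\sum_{z\ge0}g^ze^{-p_0Lg^z}\sum_{j\ge2}g^{4-j}<\infty .
\]
Finally, $n\le(\kappa+1)\sum_{y\le E}T_y=O(g^E)$, so $E\ge\log_gn-O(1)$.
\end{proof}

\subsection{With Randomness, without Reports}\label{sec:rand}
Theorem~\ref{the:det} forces each schedule to give up almost all of its bonus again and again. It does not force two schedules to do so at the same time. A \emph{random schedule} is a probability distribution over infinite schedules, and its bonus is $\E_w\,b_n(w)$.

We first build schedules that repay their debt at prescribed times. Let $\tau_0=0$ and $\tau_i=2^{i^2}$ for $i\ge1$. An infinite set $I$ of even integers with minimum $0$ is \emph{$c$-dense} if any two consecutive elements $i<i'$ satisfy $i'\le i+c\sqrt{i+1}$. A round $n$ is \emph{exposed} by $I$ if $\tau_{i-1}<n<\tau_{i+1}$ for some positive $i\in I$.

\begin{lemma}\label{lem:epochs}
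Let $\kappa$ be an integer and $\gamma>0$. For every $c$-dense set $I$ there is an infinite schedule $w_I$ with
\[
b_n(w_I)\ge
\begin{cases}
-o(n/\ln n)&\text{if $n$ is exposed by $I$,}\\
(C-o(1))\,n/\ln n&\text{otherwise.}
\end{cases}
\]
The error terms depend on $I$ only through $c$.
\end{lemma}
\begin{proof}
Consecutive elements $i<i'$ of $I$ define an \emph{epoch}, which consists of rounds $\tau_i+1,\dots,\tau_{i'}$. In this epoch start a new regular staircase with target $\tau_{i'}$. Truncate it so that recommendations after round $\tau_{i'-1}$ have step zero. Then overwrite the last $\tau_{i'-1}+\kappa$ rounds of the epoch with pauses, or the whole epoch if it is shorter. The debt before these pauses is at most $\tau_{i'-1}+\kappa$. So each epoch is safe, and by~\eqref{eq:subadd} the bonuses of the epochs add up.

Since $\tau_{i'-1}/\tau_{i'}=2^{-(2i'-1)}$, the overwritten rounds lower the bonus by $O(\tau_{i'}/\ln^2\tau_{i'})$. For large $i'$ they all come after round $\tau_{i'}/2$. By Lemma~\ref{lem:regular}, the part of an epoch up to any of its rounds $n\ge2$ thus has a bonus of at least $\gamma E-O(n/\ln^2n)$, where $E\ge0$ is the height reached in that part. The error terms of the earlier epochs sum to at most a constant times $\sum_{j\ge1:\,\tau_j\le n}\tau_j/\ln^2\tau_j=O(n/\ln^2n)$. Hence
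\[
b_n(w_I)\ge\gamma E-O(n/\ln^2n),
\]
which proves the first case.

Now let $n$ be large and not exposed, and let $i<i'$ define its epoch. By $c$-density, $i\to\infty$ and $i'/i\to1$ as $n\to\infty$, uniformly in $I$. As $n$ is not exposed, $\tau_{i+1}\le n\le\tau_{i'-1}$. So $\tau_i=o(n)$ and $\ln\tau_{i'}=(1+o(1))\ln n$, and neither the truncation nor the overwriting has taken effect by round $n$. Lemma~\ref{lem:regular} gives
\[
E\ge\frac{n-\tau_i}{(\kappa+1)L(\tau_{i'})}-1=(1-o(1))\frac{\Lambda n}{(\kappa+1)\ln n}.\qedhere
\]
\end{proof}

\begin{theorem}\label{the:rand}
Let $\kappa$ be an integer and $\gamma>0$. Among random schedules supported on at most $m$ infinite schedules, the maximum of
\[
\liminf_{n\to\infty}\ \frac{\ln n}n\,\E_w\,b_n(w)
\]
is $(1-1/m)\,C$, and a uniform choice among $m$ schedules attains it. Among all random schedules the maximum is $C$.
\end{theorem}
\begin{proof}
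Every schedule has $b_n(w)\le B_n-\rho n=(C+o(1))n/\ln n$ by Theorem~\ref{the:known}. This gives the upper bound $C$. If the support has size at most $m$, then some schedule has probability at least $1/m$. By Theorem~\ref{the:det}, its bonus is at most $O(\ln n)$ for infinitely many $n$. These $n$ give the upper bound $(1-1/m)C$.

For the lower bounds, note that each $n$ lies in $(\tau_{i-1},\tau_{i+1})$ for at most one positive even $i$. For $s=0,\dots,m-1$ let $I_s$ consist of $0$ and all positive $i\equiv2s\pmod{2m}$. These sets are $2m$-dense, and each round is exposed by at most one of them. By Lemma~\ref{lem:epochs}, a uniform choice among the $w_{I_s}$ achieves $(1-1/m)C$.

To achieve $C$, choose $y_j$ uniformly from $\{j^2,\dots,(j+1)^2-1\}$ for each $j\ge1$, and let $I=\{0,2y_1,2y_2,\dots\}$. This set is always $16$-dense, and the probability that it exposes $n$ tends to zero as $n\to\infty$. Apply Lemma~\ref{lem:epochs} again.
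\end{proof}

For these parameters a single coin flip, made once and for all, raises the achievable bonus from order $\ln n$ to order $n/\ln n$. Each further coin flip halves the remaining gap, in the leading constant, to a recommender who knows the horizon.

\subsection{With Late Reports}\label{sec:delay}
A strategy has \emph{delay $D$} if its decision in round $t$ depends only on private randomness and on the outcomes of rounds up to $t-D$. Let $\rho_D$ be the supremum, over such strategies, of the lower limit of the expected reward per round. Prompt reports increase the rate. For $D=1$ and integral $\kappa$, pausing $\kappa$ times after failures only earns $p_0/(1+(1-p_0)\kappa)>\rho$ per round.

\begin{theorem}\label{the:delay}
For all parameters, $\rho\le\rho_D\le\rho+O(1/\ln D)$ as $D\to\infty$. If $\kappa$ is an integer, then $\rho_D=\rho+O(1/D)$ for $\gamma\le0$, and
\[
\rho_D=\rho+\frac{C+o(1)}{\ln D}\qquad\text{for }\gamma>0 .
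\]
\end{theorem}
\begin{proof}
Repeating safe schedules shows that $\rho_D\ge\rho$. Now cut time into blocks of $D$ rounds. Given the private randomness and the history before a block, all decisions in the block are fixed. An initial deficit cannot help, so the block earns at most $B_D$ in expectation. Hence $\rho_D\le B_D/D$, and the upper bounds follow from Theorems~\ref{the:general} and~\ref{the:known}.

Let $\kappa$ be an integer and $\gamma>0$. Put $h=\lceil D\ln^2D\rceil$ and $L=L(h)$, and repeat the following phase. Play $h$ rounds of the regular staircase with target $h$. Pause for $D$ rounds, after which the deficit is known. Then pause until the deficit is zero.

By Lemma~\ref{lem:regular}, a phase earns at least $\rho h+(C-o(1))h/\ln h$ in expectation. Its last recommendation is made at a deficit of at most $E\le h$. By~\eqref{eq:run} and~\eqref{eq:tail}, that deficit exceeds $L$ with probability at most $Ee^{-L\Lambda_L}=O(1/\ln^2h)$. The expected length of a phase is therefore at most
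\[
h+D+\kappa+L+O(h/\ln^2h)=h+O(h/\ln^2h).
\]
The phases are independent and identically distributed. By the renewal reward theorem, the reward per round tends to a limit of at least $\rho+(C-o(1))/\ln h$. Finally, $\ln h=(1+o(1))\ln D$.
\end{proof}

\section{Discussion and Future Work}
Should the author of our newsletter ever skip a pause? When $\kappa$ is an integer, the answer comes from one comparison. Skipping saves a round, which is worth $p_0/(\kappa+1)$. It also lowers trust until the next sale, which costs $(1-p_0)(g-1)$. If the saving does not exceed the cost, no blind schedule improves on even spacing by more than a constant. If it does, she should skip about one pause per $(\ln n)/\Lambda$ recommendations. She can replace knowledge of $n$ by randomness, and late reports keep much of their value: squaring a long delay only halves the gain.

For non-integral $\kappa$ our three general upper bounds hold, but we have determined neither $\rho$ nor the exact bonus. Lemma~\ref{lem:normal} is where the argument stops, because the staircase it produces would need fractional numbers of pauses. Which safe schedules are best in that case, and for which parameters is the bonus still of order $n/\ln n$? And what can be achieved by a recommender who addresses many buyers and is told only the total number of sales?

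\end{document}
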